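\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textnormal{(\alph*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\Oi}{\mathring\Omega}
\newcommand{\n}{\mathbf n}
\newcommand{\dist}{\mathbf d}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\begin{document}

\title[Exit-rate estimates in an optimal-exit MFG]{Sharp exit-rate estimates and a regularizing effect of the exit cost in an optimal-exit MFG}
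\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how abruptly a crowd at equilibrium can leave a compact domain of $\R^d$, $d\ge2$, when each agent minimizes its travel time plus an exit cost $g$. The maximal speed is a function, with negative derivative, of a smooth average of the agents still inside. The data are $C^{1,1}$, the averaging kernel is positive at the origin, and the Lipschitz constant of $g$ is smaller than the inverse of the top speed.

Although the model places no limit on the flux through the boundary, the slope of $g$ creates one. If each agent is weighted by $\abs{\nabla g}^2$ at its exit point, then, in every equilibrium, the exit rate at time $t$ is at most $C/t$, and the agents still inside give mass at most $Cr/t$ to any ball of radius $r$. The constant does not depend on the initial distribution, which may be any probability measure. The proof rests on a property of the underlying control problem: a lower bound on the time derivative of the speed forces an upper bound wherever an optimal trajectory exits with $\nabla g\ne0$.

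We also prove that equilibria exist for every initial measure, compute the fan into which a Dirac mass near the boundary splits, and show that both estimates are sharp up to constants.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) describe the equilibria of a continuum of negligible agents, each of whom reacts to the distribution of all the others \cite{LL,HMC}. In the model for crowd motion proposed by Mazanti and Santambrogio \cite{MS} and extended by Dweik and Mazanti \cite{DM}, agents try to leave a compact domain $\Omega\subset\R^d$. Each pays the time at which it reaches $\partial\Omega$ plus a cost $g(z)$ attached to its exit point $z$. If the crowd is distributed according to $\rho_t$ at time $t$, the speed of an agent at $x$ cannot exceed
\begin{equation}\label{eq:k}
k(t,x)=V\Bigl(\int_\Omega\chi(x-y)\psi(y)\diff\rho_t(y)\Bigr),
\end{equation}
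where $V$ is positive and non-increasing, $\chi$ is a smooth kernel, and $\psi$ is a cut-off. Our main interest is in $\psi=\mathbbm 1_{\Oi}$, for which an agent ceases to hinder the others at the moment it leaves.

For continuous $\psi$, equilibria exist for all initial measures \cite{MS,DM}, and this has been extended to several populations, state constraints, and metric spaces \cite{SM1,SM2,Maz}. For $\psi=\mathbbm 1_{\Oi}$, an equilibrium is constructed in \cite[Theorem 4.18]{DM} when $\rho_0\in L^p$ with $p>1$. The construction has three steps. Departures can only raise the speed, so $\partial_tk$ is bounded from below; this one-sided bound makes the value function semi-concave; and semi-concavity propagates the $L^p$ norm of $\rho_0$. Such estimates preserve the regularity of the initial distribution without improving it, and they draw no benefit from the exit cost.

The question addressed here is the following: \emph{how abruptly can a crowd at equilibrium leave the domain?} The exit has no capacity and the speed is bounded from below, so nothing in the rules prevents everybody from leaving at once. This does happen when $g\equiv0$ and $\chi\equiv1$, since a crowd starting from one point can then travel as a single particle along a shortest path.

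We show that a sloping exit cost rules this out. Assume that $d\ge2$, that the data are $C^{1,1}$, that $V'<0$ and $\chi(0)>0$, and that the Lipschitz constant of $g$ is less than $1/V(0)$. Describe an equilibrium by a probability measure $\eta$ on trajectories, and let $\tau_\gamma$ and $\gamma_\tau$ be the exit time and the exit point of a trajectory $\gamma$. Our main result, Theorem \ref{th:main}, states that every equilibrium with $\psi=\mathbbm 1_{\Oi}$ satisfies
\begin{equation}\label{eq:intro}
\int_{\{t\le\tau_\gamma\le t+h\}}\abs{\nabla g(\gamma_\tau)}^2\diff\eta\le\frac{Ch}{t},
\qquad
\int_{\{\gamma(t)\in B(x,r)\cap\Oi\}}\abs{\nabla g(\gamma_\tau)}^2\diff\eta\le\frac{Cr}{t}
\end{equation}
for all $x$ and all $t,h,r>0$, with $C$ \emph{independent of $\rho_0$}. Thus the agents who do not exit at a critical point of $g$ have absolutely continuous exit times, and their positions at any $t>0$ charge no subset of $\Oi$ of dimension less than one. For cut-offs $\psi$ with a small transition layer of width $\delta$, the same bounds hold at scales $h,r\ge\delta$.

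Equilibria exist for every initial measure (Theorem \ref{th:exist}), so \eqref{eq:intro} is a true regularizing effect. If $g$ has countably many critical points and $\rho_0$ charges no Lipschitz curve, it follows that $k$ is continuous and that every equilibrium solves the MFG system (Corollary \ref{co:main}). A Dirac mass close to a non-critical boundary point opens into a fan, which we compute to leading order. This shows that the first estimate in \eqref{eq:intro} is sharp in every such geometry (Proposition \ref{pr:fan}). An exact solution shows that the second is sharp as well (Example \ref{ex:flat}).

The mechanism is simple. If a positive mass left through $z$ at time $S$, the speed near $z$ would jump upwards at that time. When $\nabla g(z)\ne0$, a member of this group can exit slightly earlier at a more expensive point, or slightly later at a cheaper one. The distance saved by the first option was to be covered at the low speed, whereas the distance added by the second is covered at the high speed. Hence one of the two options is profitable. A similar argument excludes mass points in timing games such as the war of attrition \cite{HWW}. Here nobody ever waits, and it is the slope of $g$ that turns the choice of a direction into a timing game.

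Regularizing effects are known in first-order MFGs with \emph{local} couplings, where concentration is directly penalized \cite{LS,Por,CMP,GZ}. In \eqref{eq:k}, by contrast, a Dirac mass moves at positive speed and pays a finite cost. Other games in which agents are removed on arrival are studied in \cite{CFi,GHS,MPS}. To our knowledge, no regularizing estimate was available for the first-order games of \cite{MS,DM,SM1,SM2,Maz}.

The proof uses two results on the control problem, in which $k$ is subject only to the one-sided time condition of \cite{DM} and may be discontinuous. Theorem \ref{th:exit} bounds the time variation of $k$ in both directions at any non-critical exit point of an optimal trajectory. Theorem \ref{th:two} deduces that, along such a trajectory, the value function is trapped between two paraboloids in space. For these trajectories, this strengthens the spatial part of \cite[Theorem 3.30]{DM}, where differentiability is proved for $k\in C^{1,1}$ in time and space. We require $g\in C^{1,1}$, which is slightly more than in \cite{DM}.

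Section \ref{sec:not} fixes the notation, and Section \ref{sec:oc} treats the control problem. Section \ref{sec:mfg} is devoted to the game: existence is proved in Section \ref{sec:exist}, the estimates in Section \ref{sec:est}, and their sharpness in Section \ref{sec:sharp}.

\section{Notations and definitions}\label{sec:not}

Throughout, $d\ge2$, $\R^+=[0,+\infty)$, and $\Omega\subset\R^d$ is a compact domain of class $C^{1,1}$, with interior $\Oi$ and outer unit normal $\n$. We write $\dist(x,A)$ for the distance from $x$ to $A$. The signed distance $d^\pm$ to $\partial\Omega$, negative in $\Oi$, is $C^{1,1}$ near $\partial\Omega$, and $\nabla d^\pm=\n$ on $\partial\Omega$. The set of Borel probability measures on a metric space $X$, with the weak topology, is $\mathcal P(X)$. The Lebesgue measure of $I\subset\R$ is $\abs I$.

The exit cost $g:\partial\Omega\to\R^+$ is of class $C^{1,1}$, and $\nabla g$ denotes its \emph{tangential} gradient. We fix $M$ such that $\n$ and $\nabla g$ are $M$-Lipschitz and
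\begin{equation}\label{eq:geom}
\abs{\n(z)\cdot(z'-z)}+\abs{g(z')-g(z)-\nabla g(z)\cdot(z'-z)}\le M\abs{z'-z}^2\qquad\text{for }z,z'\in\partial\Omega.
\end{equation}
For functions of $(t,x)$, the symbol $\nabla$ refers to $x$.

The letters $c$ and $C$ stand for small and large positive constants which may change from line to line, and $O(s)$ is a quantity of norm at most $Cs$. In Section \ref{sec:oc} they depend only on $\Omega$, $M$, and the constants in \eqref{H1}--\eqref{H3} below. In Section \ref{sec:mfg} they depend only on $\Omega$, $M$, $\lambda$, $V$, and $\chi$.

\section{Exit-time optimal control problem}\label{sec:oc}

In this section the speed $k$ is given, and we study the problem faced by a single agent. Since $k$ may be discontinuous in time, we include proofs of the preliminary facts.

\subsection{Definition and first properties}

Let $k:\R^+\times\R^d\to\R$ be a Borel function, differentiable in $x$. We assume that
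\begin{gather}
0<k_{\min}\le k\le k_{\max},\qquad k(t,\cdot)\text{ and }\nabla k(t,\cdot)\text{ are $L$-Lipschitz for all }t,\tag{H1}\label{H1}\\
g\text{ is $\lambda$-Lipschitz for the Euclidean distance, with }0<\lambda<1/k_{\max}.\tag{H2}\label{H2}
\end{gather}
A Lipschitz curve $\gamma$ in $\R^d$ is \emph{admissible} if $\gamma'(s)=k(s,\gamma(s))u(s)$ a.e.\ for a measurable \emph{control} $u$ with $\abs u\le1$. Equivalently,
\begin{equation}\label{eq:adm}
\abs{\gamma(s_2)-\gamma(s_1)}\le\int_{s_1}^{s_2}k(s,\gamma(s))\diff s\qquad\text{whenever }s_1<s_2.
\end{equation}
For $s\ge t$, we say that $(s,y)$ is \emph{reachable} from $(t,x)$ if some admissible curve satisfies $\gamma(t)=x$ and $\gamma(s)=y$. The value function is defined for $t\ge0$ and $x\in\Omega$ by
\begin{equation}\label{eq:value}
\varphi(t,x)=\inf\{S-t+g(z) : z\in\partial\Omega,\ (S,z)\text{ is reachable from }(t,x)\}.
\end{equation}
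A curve $\gamma:[t,S]\to\R^d$ realizing this infimum is \emph{optimal for $(t,x)$}, and $(S,\gamma(S))$ is its \emph{exit}. Set
\[
\Lambda=\frac{k_{\min}^{-1}+\lambda}{1-\lambda k_{\max}},\qquad T=\Lambda\operatorname{diam}(\Omega).
\]
The next lemma adapts \cite[Section 3.1]{DM}. Its first assertion shows that \eqref{eq:value} agrees with the usual definition through first exit times.

\begin{lemma}\label{le:basic}
Assume \eqref{H1} and \eqref{H2}, and let $t\ge0$ and $x,y\in\Omega$.
\begin{enumerate}
\item Optimal trajectories for $(t,x)$ exist, and they do not meet $\partial\Omega$ before their exit time.
\item If $(s,y)$ is reachable from $(t,x)$, then $\varphi(t,x)\le s-t+\varphi(s,y)$. Equality holds along optimal trajectories, whose final portions are optimal.
\item If $\gamma$ is optimal for $(t,x)$ with exit time $S$, then $S-s\le\Lambda\dist(\gamma(s),\partial\Omega)\le T$ for $s\in[t,S]$.
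\item If $\widetilde k$ also satisfies \eqref{H1} and has value function $\widetilde\varphi$, then
\[
\abs{\varphi(t,x)-\widetilde\varphi(t,y)}\le C\Bigl(\abs{x-y}+\int_t^{t+T}\sup_\Omega\abs{k(s,\cdot)-\widetilde k(s,\cdot)}\diff s\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Existence follows from \eqref{eq:adm} and the Arzel\`a--Ascoli theorem. By \eqref{H2}, $s+g(\gamma(s))$ is strictly increasing on the set of times at which an admissible curve lies on $\partial\Omega$. This gives (a), and (b) follows by concatenation.

For (c), let $D=\dist(\gamma(s),\partial\Omega)$, and compare $\gamma$ with the segment to a nearest boundary point, traveled at speed $k_{\min}$. We get $S-s\le D/k_{\min}+\lambda(D+k_{\max}(S-s))$, as required.

For (d), start from $(t,y)$ with speed $\widetilde k$ and use a control which is optimal for $(t,x)$ and $k$, with exit $(S,z)$. By Gronwall's inequality, the distance to $z$ at time $S$ is bounded by the right-hand side in (d). Moving then straight to $z$ gives one inequality, and the other is symmetric.
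\end{proof}

\subsection{Extremals and reachable sets}

An \emph{extremal} is a solution $(\gamma,p)$, with $p\ne0$, of
\begin{equation}\label{eq:ext}
\gamma'=k(t,\gamma)u,\qquad p'=\abs p\nabla k(t,\gamma),\qquad\text{where }u=-p/\abs p.
\end{equation}
Multiplying $p$ by a positive constant gives another extremal. The functions $\log\abs p$ and $u$ are $L$-Lipschitz, and $(\gamma,u)$ solves a closed system, since $u'=-\nabla k+(u\cdot\nabla k)u$. By Gronwall's inequality, extremals extend uniquely to $\R^+$. On bounded time intervals they depend in a Lipschitz way on their Cauchy data, including the time at which these are prescribed, as long as $c\le\abs p\le C$. For any Lipschitz curve $\xi$,
\begin{equation}\label{eq:pxi}
(p\cdot\xi)'=\abs p\bigl(\nabla k(t,\gamma)\cdot\xi-u\cdot\xi'\bigr).
\end{equation}

\begin{lemma}\label{le:pmp}
Under \eqref{H1} and \eqref{H2}, every optimal trajectory starting in $\Oi$ is the first component of an extremal.
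\end{lemma}

\begin{proof}
We use the boundary form of the Pontryagin Maximum Principle, which holds for dynamics measurable in time \cite[Section 5.1]{Clarke}. If $\gamma(S)$ lies on the boundary of the set of points reachable at time $S$, it provides a nowhere vanishing absolutely continuous $p$ with $p'=-(p\cdot u)\nabla k(t,\gamma)$ and $-p\cdot u=\abs p$ a.e. This is \eqref{eq:ext}.

Let $(S,z)$ be the exit, and suppose that $z$ is interior to that set. For small $\varepsilon>0$, some admissible curve then reaches $w=z+\varepsilon\n(z)\notin\Omega$ at time $S$. It crosses $\partial\Omega$ at a point $z'$ and a time $S'\le S-\abs{w-z'}/k_{\max}$. By \eqref{eq:geom}, $\abs{w-z'}^2>(1-2M\varepsilon)\abs{z-z'}^2$. Hence $\abs{w-z'}>\lambda k_{\max}\abs{z-z'}$ if $\varepsilon$ is small, and $S'+g(z')<S+g(z)$. This contradicts optimality.
\end{proof}

In the rest of Section \ref{sec:oc}, optimal trajectories are continued beyond their exit time as extremals. The next lemma is a form of the interior ball property of reachable sets \cite{CF,ACM}, in which we keep track of the leading constant.

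\begin{lemma}\label{le:ball}
Assume \eqref{H1}. There is a constant $C_0$ with the following property. Let $(\gamma,p)$ be an extremal, let $0<t-t_0\le2T$, and let $\mathcal L$ be the length of $\gamma|_{[t_0,t]}$. If $\zeta\in\R^d$ satisfies
\[
u(t)\cdot\zeta+\Bigl(\frac1{2\mathcal L}+C_0\Bigr)\abs\zeta^2\le0,
\]
then $(t,\gamma(t)+\zeta)$ is reachable from $(t_0,\gamma(t_0))$.
\end{lemma}

\begin{proof}
Normalize $\abs{p(t)}=1$ and set $\tau=t-t_0$. When their arguments are omitted, $k$ and $\nabla k$ are evaluated along $\gamma$. For $s\in[t_0,t]$, define
\[
\omega(s)=\frac1{\mathcal L}\int_{t_0}^sk,\qquad
\xi(s)=\omega(s)\Bigl[\zeta+\frac{(p(t)-p(s))\cdot\zeta}{\abs{p(s)}^2}\,p(s)\Bigr].
\]
Then $\xi(t_0)=0$, $\xi(t)=\zeta$, and $p\cdot\xi=-\omega\,u(t)\cdot\zeta$. The bracket is $C\abs\zeta$-Lipschitz in $s$, and $\omega'=k/\mathcal L\ge c/\tau$. Therefore $\abs\xi\le C\abs\zeta$ and $\abs{\xi'}\le(1+C\tau)\omega'\abs\zeta$. Using the inequality $A\le(A^2+k^2)/(2k)$ and then \eqref{eq:pxi}, we obtain
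\begin{align*}
\abs{ku+\xi'}-k(s,\gamma+\xi)
&\le u\cdot\xi'-\nabla k\cdot\xi+\frac{\abs{\xi'}^2}{2k}+\frac L2\abs\xi^2\\
&\le\frac{\omega'}{\abs p}\Bigl[u(t)\cdot\zeta+\frac{1+C\tau}{2\mathcal L}\abs\zeta^2+C\abs\zeta^2\Bigr],
\end{align*}
where we also used $\abs p\le1+C\tau$. Since $\tau/\mathcal L\le k_{\min}^{-1}$, the last expression is nonpositive if $C_0$ is large enough. Thus $\gamma+\xi$ is admissible.
\end{proof}

\subsection{A two-sided bound on the speed at exit points}

We now add the one-sided condition of \cite{DM}, in a form which allows upward jumps. It is needed only on the boundary:
\begin{equation}\tag{H3}\label{H3}
\exists\,\ell\ge0\text{ such that }t\mapsto k(t,z)+\ell t\text{ is non-decreasing for all }z\in\partial\Omega.
\end{equation}
Given an optimal trajectory with exit $(S,z)$, we write
\[
a=\abs{\nabla g(z)},\qquad\kappa=k(S,z),\qquad K(h)=\int_S^{S+h}k(s,z)\diff s.
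\]
From \eqref{H3}, \eqref{H1}, and the Lipschitz continuity of $u$, we have, for all $h\ge-S$,
\begin{equation}\label{eq:K}
K(h)\ge\kappa h-\frac\ell2h^2,\qquad\gamma(S+h)=z+K(h)u(S)+O(h^2).
\end{equation}

\begin{theorem}\label{th:exit}
Assume \eqref{H1}--\eqref{H3}. Let $\gamma$ be optimal for $(t_0,x_0)\in\R^+\times\Oi$, with exit $(S,z)$, and let $\mathcal L$ be the length of $\gamma|_{[t_0,S]}$.
\begin{enumerate}
\item The exit direction is $u(S)=-\kappa\nabla g(z)+\sqrt{1-a^2\kappa^2}\,\n(z)$.
\item For every $t\ge0$,
\begin{equation}\label{eq:twosided}
a^2\abs{k(t,z)-k(S,z)}\le C\,\frac{\abs{t-S}}{S-t_0}.
\end{equation}
\item If $k(\cdot,z)$ is differentiable at $S$, then
\begin{equation}\label{eq:oleinik}
a^2\,\partial_tk(S,z)\le\frac{1-a^2\kappa^2}{\mathcal L}+C.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\tau=S-t_0\in(0,T]$. Let $e$ be a unit tangent vector to $\partial\Omega$ at $z$, and let $b=-\nabla g(z)\cdot e$. For $0<\abs\sigma\le c\tau$, let $z_\sigma$ be a point of $\partial\Omega$ nearest to $z+\sigma e$. Then $z_\sigma=z+\sigma e+O(\sigma^2)$, and \eqref{eq:geom} gives a constant $C_1$ such that
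\[
g(z_\sigma)<g(z)-b\sigma+C_1\sigma^2.
\]
Put $S_\sigma=S+b\sigma-C_1\sigma^2$. If $c$ is small, then $\abs{S_\sigma-S}\le\tau/2$. Since $S_\sigma+g(z_\sigma)<S+g(z)$, the pair $(S_\sigma,z_\sigma)$ is not reachable from $(t_0,x_0)$. Hence the vector
\[
\zeta_\sigma:=z_\sigma-\gamma(S_\sigma)=\sigma e-K(b\sigma)u(S)+O(\sigma^2)
\]
violates the condition of Lemma \ref{le:ball} at time $S_\sigma$. Let $\mathcal L_\sigma\ge k_{\min}\tau/2$ be the length of $\gamma|_{[t_0,S_\sigma]}$. As $\abs{\zeta_\sigma}+\abs{u(S_\sigma)-u(S)}\le C\abs\sigma$, we obtain
\begin{equation}\label{eq:key}
K(b\sigma)-\sigma\,u(S)\cdot e\le\frac{\abs{\zeta_\sigma}^2}{2\mathcal L_\sigma}+C\sigma^2\le C\frac{\sigma^2}\tau.
\end{equation}

Combining \eqref{eq:key} with \eqref{eq:K} and letting $\sigma\to0$ from both sides gives $u(S)\cdot e=\kappa b$. So the tangential part of $u(S)$ is $-\kappa\nabla g(z)$. Its normal part is nonnegative, because $\gamma$ stays in $\Omega$ before time $S$. This proves (a).

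The other assertions are trivial if $a=0$. Otherwise choose $e=-\nabla g(z)/a$, so that $b=a$ and $u(S)\cdot e=a\kappa$. The function $f(h)=k(S+h,z)-\kappa+\ell h$ is non-decreasing and vanishes at $0$. For $\abs h\le ca\tau/2$, we apply \eqref{eq:key} with $\sigma=2h/a$ and use $a^2\tau\le\lambda^2T$ to get
\[
\abs{hf(h)}\le\int_h^{2h}f\le\int_0^{2h}f=K(2h)-2\kappa h+2\ell h^2\le C\frac{h^2}{a^2\tau}.
\]
This is \eqref{eq:twosided} for $\abs{t-S}\le ca\tau/2$. For the remaining $t$, the left-hand side of \eqref{eq:twosided} is at most $\lambda k_{\max}a\le C\abs{t-S}/\tau$.

Finally, under the assumption of (c), as $\sigma\to0$ we have $\mathcal L_\sigma\to\mathcal L$ and
\[
\frac{K(a\sigma)-a\kappa\sigma}{\sigma^2}\to\frac{a^2}2\partial_tk(S,z),\qquad
\frac{\abs{\zeta_\sigma}^2}{\sigma^2}\to\abs{e-a\kappa u(S)}^2=1-a^2\kappa^2.
\]
The first inequality in \eqref{eq:key} then yields \eqref{eq:oleinik}.
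\end{proof}

We call \emph{dual arc} of $\gamma$ the solution $p$ of \eqref{eq:ext} normalized by $\abs{p(S)}=1/\kappa$. By (a),
\begin{equation}\label{eq:terminal}
p(S)=\nabla g(z)-\sqrt{\kappa^{-2}-a^2}\,\n(z),\qquad u(S)\cdot\n(z)\ge\sqrt{1-\lambda^2k_{\max}^2}.
\end{equation}
In particular, by \eqref{H2}, $p(S)$ is a Lipschitz function of $(z,\kappa)$.

\subsection{Second-order bounds along optimal trajectories}

The following proposition extends the semi-concavity estimate of \cite[Theorem 3.22]{DM} to discontinuous speeds.

\begin{proposition}\label{pr:super}
Assume \eqref{H1}--\eqref{H3}. If $\gamma$ is optimal for $(t,x)\in\R^+\times\Oi$ and has dual arc $p$, then
\[
\varphi(t,y)\le\varphi(t,x)+p(t)\cdot(y-x)+C\abs{y-x}^2\qquad\text{for all }y\in\Omega.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{le:basic}(d), we may assume that $r=\abs{y-x}\le c$. Let $(S,z)$ be the exit of $\gamma$, let $\beta$ solve $\beta'=k(s,\beta)u(s)$ with $\beta(t)=y$, and set $\xi=\beta-\gamma$. On $[t,S+1]$ we have $\abs\xi\le Cr$ and, by \eqref{eq:pxi},
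\begin{equation}\label{eq:conserved}
(p\cdot\xi)'=\abs p\bigl(\nabla k(s,\gamma)\cdot\xi-k(s,\gamma+\xi)+k(s,\gamma)\bigr)=O(r^2).
\end{equation}
By \eqref{eq:K} and \eqref{eq:terminal}, $d^\pm(\gamma(S+s))\ge cs$ for $0\le s\le c$. Hence $\beta$ first meets $\partial\Omega$ at a point $z'$ and a time $S+h$ with $h\le Cr$. If $h<0$, Lemma \ref{le:basic}(c) gives $-h\le\Lambda\abs{\xi(S+h)}$. Thus $\abs h\le Cr$, and
\[
z'-z=K(h)u(S)+\xi(S+h)+O(r^2)=O(r).
\]
From \eqref{eq:geom}, \eqref{eq:terminal}, and \eqref{eq:conserved} we deduce
\[
g(z')-g(z)=p(S)\cdot(z'-z)+O(r^2)=-K(h)/\kappa+p(t)\cdot(y-x)+O(r^2).
\]
Now $\varphi(t,y)-\varphi(t,x)\le h+g(z')-g(z)$, and $h-K(h)/\kappa\le Cr^2$ by \eqref{eq:K}.
\end{proof}

To obtain the opposite bound, we compare two optimal trajectories passing close to each other, in the spirit of Mather's Lipschitz graph theorem \cite{Mather}. Theorem \ref{th:exit} supplies the regularity in time that such an argument needs.

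\begin{theorem}\label{th:two}
Assume \eqref{H1}--\eqref{H3}. There are constants $c_1,C>0$ with the following property. Let $\gamma$ be optimal for $(0,x_0)$, $x_0\in\Oi$, with exit $(S,z)$ and dual arc $p$, and suppose that $a=\abs{\nabla g(z)}>0$. Let $t\in(0,S)$, $x=\gamma(t)$, and $y\in\Oi$, with $r=\abs{y-x}\le c_1a^2t$. Then the exit time $\widetilde S$ and the dual arc $\widetilde p$ of any optimal trajectory for $(t,y)$ satisfy
\begin{equation}\label{eq:lipexit}
\abs{\widetilde S-S}\le C\frac{Sr}t,\qquad\abs{\widetilde p(t)-p(t)}\le C\frac r{a^2t}.
\end{equation}
Moreover,
\begin{equation}\label{eq:parab}
-C\frac{r^2}{a^2t}\le\varphi(t,y)-\varphi(t,x)-p(t)\cdot(y-x)\le Cr^2.
\end{equation}
In particular, $\nabla\varphi(t,\gamma(t))$ exists and equals $p(t)\ne0$.
\end{theorem}

\begin{proof}
Let $\widetilde\gamma$ be optimal for $(t,y)$, with control $\widetilde u$ and exit $(\widetilde S,\widetilde z)$. Set
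\[
\vartheta=\abs{\widetilde u(t)-u(t)},\quad P=\abs{\widetilde p(t)-p(t)},\quad\Delta=\abs{\widetilde z-z},\quad h=\min\{t,S-t\}.
\]
We bound $\vartheta$ in terms of $P$, then $\Delta$ in terms of $\vartheta$, and then $P$ in terms of $\Delta$. The inequalities $a\le\lambda$ and $t\le S\le T$ are used freely.

\smallskip\noindent\emph{Step 1.} Let $\zeta=\varepsilon h(\widetilde u(t)-u(t))$, where $\varepsilon>0$ is a small constant. Then
\[
\abs\zeta=\varepsilon h\vartheta,\qquad\widetilde u(t)\cdot\zeta=-u(t)\cdot\zeta=\tfrac12\varepsilon h\vartheta^2.
\]
For $\varepsilon$ small, $x+\zeta\in\Omega$ by Lemma \ref{le:basic}(c), since $h\le S-t$. Also, $(t,x+\zeta)$ is reachable from $(0,x_0)$ by Lemma \ref{le:ball}, since $h\le t$. Lemma \ref{le:basic}(b) gives $\varphi(t,x+\zeta)\ge\varphi(t,x)$. Applying Proposition \ref{pr:super} at $y$ and at $x$, we find
\begin{align*}
0&\le\bigl[\varphi(t,x+\zeta)-\varphi(t,y)\bigr]+\bigl[\varphi(t,y)-\varphi(t,x)\bigr]\\
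&\le\widetilde p(t)\cdot\zeta+rP+C(r^2+\abs\zeta^2)
\le-c\varepsilon h\vartheta^2+C\varepsilon^2h^2\vartheta^2+rP+Cr^2.
\end{align*}
Fixing $\varepsilon$ small enough, we conclude that $h\vartheta^2\le Cr(P+r)$.

\smallskip\noindent\emph{Step 2.} On $[t,S]$, Gronwall's inequality gives $\abs{\widetilde\gamma-\gamma}+\abs{\widetilde u-u}\le C(r+\vartheta)$. Integrating the first equation of \eqref{eq:ext}, we get $\abs{\widetilde\gamma-\gamma}\le D:=C(r+(S-t)\vartheta)$ on this interval. At time $\min\{S,\widetilde S\}$ one trajectory is at its exit point. By Lemma \ref{le:basic}(c), the other exits at most $\Lambda D$ later. Hence $\Delta\le CD$. Since $(S-t)^2/h\le S^2/t$, Step 1 yields
\begin{equation}\label{eq:Delta}
\Delta^2\le Cr^2+C\frac{S^2}t\,r(P+r).
\end{equation}

\smallskip\noindent\emph{Step 3.} Put $N=r+a\Delta+\Delta^2$. By Lemma \ref{le:basic}(d) and \eqref{eq:geom},
\begin{equation}\label{eq:SN}
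\abs{\widetilde S-S}\le\abs{\varphi(t,y)-\varphi(t,x)}+\abs{g(\widetilde z)-g(z)}\le CN.
\end{equation}
Estimate \eqref{eq:twosided} for $\gamma$ then gives $\abs{k(\widetilde S,\widetilde z)-k(S,z)}\le L\Delta+CN/(a^2S)$. Solving \eqref{eq:ext} backwards from the terminal conditions \eqref{eq:terminal}, we obtain
\begin{equation}\label{eq:PN}
P\le C\bigl(\Delta+\abs{\widetilde S-S}+\abs{k(\widetilde S,\widetilde z)-k(S,z)}\bigr)\le C\frac N{a^2S}.
\end{equation}

\smallskip\noindent\emph{Step 4.} Let $R=Sr/(at)$, so that $r\le aR$ and $R/a\le c_1T$. Inserting \eqref{eq:PN} into \eqref{eq:Delta} gives
\[
\Delta^2\le C\frac RaN\le C\bigl(R^2+R\Delta+c_1T\Delta^2\bigr).
\]
If $c_1$ is small, the last term can be absorbed, and $\Delta\le CR$. Hence $N\le CaR=CSr/t$, and \eqref{eq:lipexit} follows from \eqref{eq:SN} and \eqref{eq:PN}. The upper bound in \eqref{eq:parab} is Proposition \ref{pr:super} at $x$. The same proposition at $y$ bounds the middle term of \eqref{eq:parab} from below by $-rP-Cr^2$, which finishes the proof.
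\end{proof}

\section{Optimal-exit mean field games}\label{sec:mfg}

We return to the speed \eqref{eq:k}. Throughout this section we assume that
\begin{gather}
\chi\in C^{1,1}(\R^d,\R^+),\quad\chi\text{ and }\nabla\chi\text{ are bounded and Lipschitz},\quad\chi(0)>0,\tag{H4}\label{H4}\\
V\in C^{1,1}([0,\sup\chi]),\qquad V>0,\qquad V'<0,\tag{H5}\label{H5}
\end{gather}
and that \eqref{H2} holds with $k_{\max}=V(0)$. We set $\Psi_0=\{\mathbbm 1_{\Oi}\}$. For $\delta>0$, we let $\Psi_\delta$ be the set of cut-offs $F\circ d^\pm$, where $F$ is Lipschitz, non-increasing, equal to $1$ on $(-\infty,-\delta]$, and equal to $0$ on $\R^+$. This class contains the one used in \cite[Section 4.2]{DM}. For all these cut-offs, \eqref{eq:k} satisfies \eqref{H1} with constants depending only on $V$ and $\chi$.

\subsection{Existence of equilibria}\label{sec:exist}

Let $\Gamma=C(\R^+,\Omega)$, with the topology of locally uniform convergence, and let $e_t(\gamma)=\gamma(t)$. From now on, optimal trajectories are kept constant after their exit, which we denote by $(\tau_\gamma,\gamma_\tau)$.

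\begin{definition}
A measure $\eta\in\mathcal P(\Gamma)$ is an \emph{equilibrium} for $\rho_0\in\mathcal P(\Omega)$ if $(e_0)_\#\eta=\rho_0$ and $\eta$-a.e.\ $\gamma$ is optimal for $(0,\gamma(0))$, the speed being given by \eqref{eq:k} with $\rho_t=(e_t)_\#\eta$.
\end{definition}

For $\delta>0$, equilibria exist by \cite[Theorem 4.4]{DM}. For $\delta=0$, the speed is a discontinuous function of $\rho_t$. The fixed-point scheme of \cite{MS,DM} nevertheless applies if the exit time is recorded as a separate variable.

\begin{theorem}\label{th:exist}
Let $\psi=\mathbbm 1_{\Oi}$. Then every $\rho_0\in\mathcal P(\Omega)$ admits an equilibrium.
\end{theorem}

\begin{proof}
Let $X$ be the compact set of pairs $(\gamma,S)\in\Gamma\times[0,T]$ such that $\gamma$ is $k_{\max}$-Lipschitz. Let $\mathcal K$ be the nonempty compact convex set of those $Q\in\mathcal P(X)$ under which $\gamma(0)$ has law $\rho_0$. For $Q\in\mathcal K$, the function
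\[
k_Q(t,x)=V\Bigl(\int_X\chi(x-\gamma(t))\mathbbm 1_{\{t<S\}}\diff Q(\gamma,S)\Bigr)
\]
satisfies \eqref{H1} uniformly in $Q$. Let $\varphi_Q$ be its value function. Define $\mathcal O(Q)$ as the set of $(\gamma,S)\in X$ such that $\gamma$ is admissible for $k_Q$ and constant after $S$, with
\[
\gamma(S)\in\partial\Omega,\qquad S+g(\gamma(S))\le\varphi_Q(0,\gamma(0)).
\]
These are exactly the optimal trajectories from time $0$, paired with their exit times.

Suppose that $Q_n\to Q$. For every $t$ with $Q(\{S=t\})=0$, hence for all but countably many $t$, the integrand above is continuous $Q$-a.e. For such $t$, the equi-Lipschitz functions $k_{Q_n}(t,\cdot)$ converge to $k_Q(t,\cdot)$ uniformly on $\Omega$. By dominated convergence and Lemma \ref{le:basic}(d), $\varphi_{Q_n}(0,\cdot)\to\varphi_Q(0,\cdot)$ uniformly. Condition \eqref{eq:adm} also passes to the limit. Thus $\mathcal O$ has a closed graph.

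Let $E(Q)$ be the convex set of elements of $\mathcal K$ supported in $\mathcal O(Q)$. It is nonempty, because $(\gamma,S)\mapsto\gamma(0)$ maps the compact set $\mathcal O(Q)$ onto $\Omega$ and so has a Borel right inverse. The graph of $E$ is closed, since each point in the support of a weak limit is a limit of points in the supports of the approximating measures. By the Kakutani--Fan--Glicksberg theorem \cite{Gli}, there is $Q\in E(Q)$. On $\mathcal O(Q)$ we have $\mathbbm 1_{\{t<S\}}=\mathbbm 1_{\Oi}(\gamma(t))$ by Lemma \ref{le:basic}(a). Hence the first marginal of $Q$ is an equilibrium.
\end{proof}

\subsection{Estimates independent of the initial distribution}\label{sec:est}

We can now state our main result.

\begin{theorem}\label{th:main}
Assume \eqref{H2}, \eqref{H4}, and \eqref{H5}. There exist $\delta_0,C>0$, depending only on $\Omega$, $M$, $\lambda$, $V$, and $\chi$, such that the following holds for all $\delta\in[0,\delta_0]$, $\psi\in\Psi_\delta$, $\rho_0\in\mathcal P(\Omega)$, and all equilibria $\eta$ for $\rho_0$.
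\begin{enumerate}
\item For every bounded interval $I\subset\R^+$,
\begin{equation}\label{eq:rate}
\int_{\{\tau_\gamma\in I\}}\tau_\gamma\abs{\nabla g(\gamma_\tau)}^2\diff\eta(\gamma)\le C(\abs I+\delta).
\end{equation}
\item For all $t,r>0$ and $x\in\R^d$,
\begin{equation}\label{eq:frostman}
\int_{\{\gamma(t)\in B(x,r)\cap\Oi\}}\abs{\nabla g(\gamma_\tau)}^2\diff\eta(\gamma)\le C\,\frac{r+\delta}t.
\end{equation}
\end{enumerate}
\end{theorem}

Let $\nu\in\mathcal P(\R^+\times\partial\Omega)$ be the law of $(\tau_\gamma,\gamma_\tau)$ under $\eta$. We first revisit the lower bound on $\partial_tk$ from \cite[Proposition 4.13]{DM}, keeping the term which is discarded there.

\begin{lemma}\label{le:gain}
There exist constants $\delta_0,c,\ell>0$ such that, in the setting of Theorem \ref{th:main}, for all $0\le t_1<t_2$ and $x\in\R^d$,
\begin{equation}\label{eq:gain}
k(t_2,x)-k(t_1,x)+\ell(t_2-t_1)\ge c\int_{(t_1+\Lambda\delta,\,t_2]\times\partial\Omega}\chi(x-z)\diff\nu(s,z).
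\end{equation}
In particular, \eqref{H3} holds with $\ell$ independent of $\psi$, $\rho_0$, and $\eta$.
\end{lemma}

\begin{proof}
We claim that $\psi\circ\gamma$ is non-increasing for every optimal $\gamma$. This is clear if $\delta=0$ or $\tau_\gamma=0$. If $\delta>0$, then $k$ is Lipschitz in time, so \eqref{H3} holds with a constant depending on $\psi$. Hence \eqref{eq:terminal} holds, and it does not involve that constant. If $t<\tau_\gamma$ and $\dist(\gamma(t),\partial\Omega)\le\delta_0$, then $\tau_\gamma-t\le\Lambda\delta_0$, and therefore
\[
\nabla d^\pm(\gamma(t))\cdot u(t)\ge\sqrt{1-\lambda^2k_{\max}^2}-C\delta_0>0
\]
for $\delta_0$ small. The claim follows.

Let $\theta(t,x)$ be the argument of $V$ in \eqref{eq:k}. Since $\chi$ and the trajectories are Lipschitz,
\begin{equation}\label{eq:theta}
\theta(t_1,x)-\theta(t_2,x)=\int_\Gamma\chi(x-\gamma(t_2))\bigl[\psi(\gamma(t_1))-\psi(\gamma(t_2))\bigr]\diff\eta+O(t_2-t_1).
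\end{equation}
The integrand is nonnegative. If $t_1+\Lambda\delta<\tau_\gamma\le t_2$, then $\dist(\gamma(t_1),\partial\Omega)>\delta$ by Lemma \ref{le:basic}(c), and the integrand equals $\chi(x-\gamma_\tau)$. As $c\le-V'\le C$, the mean value theorem gives \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{le:gain}, the results of Section \ref{sec:oc} apply with uniform constants.

(a) Trajectories with $\tau_\gamma\le\Lambda\delta$ contribute at most $\lambda^2\Lambda\delta$. It therefore suffices to consider $I=(t_1+\Lambda\delta,t_2]$ with $t_1\ge0$, in which case $t_2-t_1=\abs I+\Lambda\delta$. Fix a finite Borel partition $(A_j)$ of $\partial\Omega$ such that $\chi(z-z')\ge\chi(0)/2$ whenever $z,z'\in A_j$. For $\nu$-a.e.\ $(S,z)\in I\times A_j$, some optimal trajectory starting at time $0$ has exit $(S,z)$. We apply \eqref{eq:gain} with $x=z$, and then \eqref{eq:twosided} with $t=t_1$ and $t=t_2$, to obtain
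\[
S\abs{\nabla g(z)}^2\,\nu(I\times A_j)\le CS\abs{\nabla g(z)}^2\bigl[k(t_2,z)-k(t_1,z)+\ell(t_2-t_1)\bigr]\le C(t_2-t_1).
\]
If $\nu(I\times A_j)>0$, we average this inequality over $I\times A_j$ with respect to $\nu$ and get
\[
\int_{I\times A_j}S\abs{\nabla g(z)}^2\diff\nu(S,z)\le C(t_2-t_1).
\]
Summing over $j$ proves \eqref{eq:rate}.

(b) Let $A$ be the set of optimal trajectories from time $0$ with $\gamma(t)\in B(x,r)\cap\Oi$. We may assume that $\nabla g(\gamma_\tau)\ne0$ for some $\gamma\in A$. Choose an element of $A$, with exit $(S,z)$, such that $a=\abs{\nabla g(z)}$ is at least half of $\sup_{\gamma\in A}\abs{\nabla g(\gamma_\tau)}$. Let $c_2\in(0,c_1]$ be a small constant.

If $2r>c_2a^2t$, the integral in \eqref{eq:frostman} is at most $4a^2\le Cr/t$. Otherwise Theorem \ref{th:two} shows that every $\gamma\in A$ satisfies $\abs{\tau_\gamma-S}\le CSr/t$. If $c_2$ is small, this also gives $\tau_\gamma\ge S/2$. By (a), the integral is then at most
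\[
\frac CS\Bigl(\frac{Sr}t+\delta\Bigr)\le C\,\frac{r+\delta}t.\qedhere
\]
\end{proof}

Since $\partial\Omega$ is compact, $g$ has critical points, and the weight in Theorem \ref{th:main} must vanish somewhere. Few agents can use such points, however, unless $\rho_0$ is concentrated near curves. This leads to statements without weight.

\begin{corollary}\label{co:main}
Let $\psi=\mathbbm 1_{\Oi}$, and let $\eta$ be an equilibrium for $\rho_0$.
\begin{enumerate}
\item Suppose that $g$ has at most countably many critical points and that $\rho_0$ vanishes on every Lipschitz curve. Then the law of $\tau_\gamma$ is absolutely continuous on $(0,+\infty)$, $k$ is continuous, and
\begin{equation}\label{eq:system}
\partial_t\rho-\nabla\cdot\Bigl(\rho\,k\frac{\nabla\varphi}{\abs{\nabla\varphi}}\Bigr)=0,\qquad
-\partial_t\varphi+k\abs{\nabla\varphi}=1\qquad\text{in }(0,+\infty)\times\Oi,
\end{equation}
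in the sense of distributions and in the viscosity sense, respectively.
\item Suppose that $\abs{\nabla g}\ge c_g\dist(\cdot,Z)$ for some $c_g>0$ and some finite set $Z\subset\partial\Omega$, as is the case for a Morse function. Suppose also that $\rho_0(B(x,r))\le C_\rho r^\alpha$ for all balls, with $\alpha>1$. Then the density of $\tau_\gamma$ belongs to $L^q(t_*,+\infty)$ for all $t_*>0$ and $1\le q<(\alpha+1)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $z\in\partial\Omega$ and $S\in[0,T]$, let $Y_z(S)$ be the position at time $0$ of the extremal which passes through $z$ at time $S$ in the direction $\n(z)$. The curve $Y_z$ is $C$-Lipschitz.

(a) If $\tau_\gamma>0$ and $z=\gamma_\tau$ is critical, then $\gamma(0)=Y_z(\tau_\gamma)$ by Theorem \ref{th:exit}(a). These trajectories therefore form an $\eta$-null set, and \eqref{eq:rate} gives the absolute continuity. By \eqref{eq:theta},
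\[
\abs{k(t_2,x)-k(t_1,x)}\le C\bigl(\eta(\{t_1<\tau_\gamma\le t_2\})+t_2-t_1\bigr),
\]
so $k$ is continuous. For continuous $k$ satisfying \eqref{H1} and \eqref{H2}, the value function solves the second equation of \eqref{eq:system} by \cite[Proposition 3.5]{DM}. By Theorem \ref{th:two}, $\eta$-a.e.\ $\gamma$ satisfies $\gamma'=-k\nabla\varphi/\abs{\nabla\varphi}$ on $(0,\tau_\gamma)$. The first equation follows by integrating $\frac{\mathrm d}{\mathrm dt}f(t,\gamma(t))$ with respect to $t$ and $\eta$, for $f\in C_c^\infty((0,+\infty)\times\Oi)$.

(b) The assumptions of (a) hold. Here constants may also depend on $c_g$, $Z$, $C_\rho$, $\alpha$, and $t_*$. Let $\varepsilon\in(0,1]$. If $\tau_\gamma>0$ and $\abs{\nabla g(\gamma_\tau)}\le\varepsilon$, then Theorem \ref{th:exit}(a) gives $z\in Z$ with $\abs{\gamma_\tau-z}+\abs{u(\tau_\gamma)-\n(z)}\le C\varepsilon$. Hence $\abs{\gamma(0)-Y_z(\tau_\gamma)}\le C\varepsilon$. The starting points of these trajectories are thus covered by $C/\varepsilon$ balls of radius $C\varepsilon$, and have mass at most $C\varepsilon^{\alpha-1}$. Using \eqref{eq:rate} for the other trajectories, we get, for every Borel set $E\subset[t_*,T]$,
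\[
\eta(\{\tau_\gamma\in E\})\le C\bigl(\varepsilon^{-2}\abs E+\varepsilon^{\alpha-1}\bigr).
\]
If $\abs E>0$, the choice $\varepsilon^{\alpha+1}=\abs E/T$ bounds this by $C\abs E^{(\alpha-1)/(\alpha+1)}$. Taking for $E$ the set where the density exceeds $s$, we find $\abs E\le Cs^{-(\alpha+1)/2}$, and the conclusion follows.
\end{proof}

Some assumption on $g$ is necessary. If $\Omega$ is a ball of $\R^3$, $g\equiv0$, $\chi\equiv1$, and $\rho_0$ is uniform on a smaller concentric sphere, then all agents leave at the same instant. For any non-constant affine $g$ satisfying \eqref{H2}, however small its slope, their exit time has a density in $L^q$ for all $q<3/2$.

\subsection{Splitting of a Dirac mass and sharpness}\label{sec:sharp}

In this subsection $\psi=\mathbbm 1_{\Oi}$. We first describe all the equilibria issued from a point close to the boundary.

\begin{proposition}\label{pr:fan}
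Let $z_0\in\partial\Omega$, $a=\abs{\nabla g(z_0)}$, and $0<\varepsilon\le c$. Let $\eta$ be any equilibrium for the Dirac mass at $x_0=z_0-\varepsilon\n(z_0)$. Denote by $m_\gamma=\rho_{\tau_\gamma}(\Oi)$ the mass left behind by $\gamma$, and set $w_\gamma=V(\chi(0)m_\gamma)$. Then, for $\eta$-a.e.\ $\gamma$,
\begin{equation}\label{eq:fan}
\gamma_\tau=z_0-\frac{\varepsilon\,w_\gamma}{\sqrt{1-a^2w_\gamma^2}}\,\nabla g(z_0)+O(\varepsilon^2).
\end{equation}
The smallest closed interval $I$ carrying the law of $\tau_\gamma$ lies in $[\varepsilon/k_{\max},\Lambda\varepsilon]$, and $\abs I\le C(a+\varepsilon)^2\varepsilon$. If moreover $\varepsilon\le ca$, then $m_\gamma$ is uniformly distributed on $[0,1]$ and
\[
ca^2\varepsilon\le\abs I\le Ca^2\varepsilon.
\]
\end{proposition}

\begin{proof}
For $\varepsilon$ small, $\dist(x_0,\partial\Omega)=\varepsilon$, so $\varepsilon/k_{\max}\le\tau_\gamma\le\Lambda\varepsilon$. All agents thus remain within distance $C\varepsilon$ of $z_0$, and $k(\tau_\gamma,\gamma_\tau)=w_\gamma+O(\varepsilon)$. By Theorem \ref{th:exit}(a) and the Lipschitz continuity of $u$, an optimal trajectory of length $\mathcal L$ satisfies
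\[
\gamma_\tau-x_0=\mathcal L\Bigl(-w_\gamma\nabla g(z_0)+\sqrt{1-a^2w_\gamma^2}\,\n(z_0)\Bigr)+O(\varepsilon^2).
\]
By \eqref{eq:geom}, the component of the left-hand side along $\n(z_0)$ is $\varepsilon+O(\varepsilon^2)$. This determines $\mathcal L$ up to $O(\varepsilon^2)$ and gives \eqref{eq:fan}.

It follows that $\abs{\gamma_\tau-z_0}\le C(a+\varepsilon)\varepsilon$, and then that $\abs{g(\gamma_\tau)-g(z_0)}\le C(a+\varepsilon)^2\varepsilon$. Since $\tau_\gamma+g(\gamma_\tau)=\varphi(0,x_0)$ for a.e.\ $\gamma$, we obtain the upper bound on $\abs I$.

If $\varepsilon\le ca$, then $\abs{\nabla g(\gamma_\tau)}\ge a/2$ a.e., and \eqref{eq:rate} gives $a^2\varepsilon\le C\abs I$. It also shows that the law of $\tau_\gamma$ has no atom. As $m_\gamma$ is the survival function of this law evaluated at $\tau_\gamma$, it is uniform on $[0,1]$.
\end{proof}

For $\varepsilon\le ca$, the two sides of \eqref{eq:rate} are therefore comparable on this interval $I$. For $a=0$, the whole crowd leaves at times of order $\varepsilon$ within a window of length $O(\varepsilon^3)$. So the weight $\abs{\nabla g}^2$ cannot be removed from \eqref{eq:rate}, for any choice of the data. We conclude with an exact solution, which settles the sharpness of \eqref{eq:oleinik} and \eqref{eq:frostman}.

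\begin{example}\label{ex:flat}
Let $\Omega$ coincide with $\{x_d\ge0\}$ near the origin, let $\chi\equiv1$, and let $g(z)=g_0-az_1$, with $0<a\le\lambda$ and $g_0$ large. Fix a small $\varepsilon>0$. Label the agents by $m\in[0,1]$, with the Lebesgue measure, and set
\[
\vartheta(m)=\arcsin(aV(m)),\qquad s(m)=\varepsilon/\cos\vartheta(m).
\]
Agent $m$ starts at $(b(m),0,\dots,0,\varepsilon)$, where $b:[0,1]\to[-\varepsilon,\varepsilon]$ is any continuous function. It moves in the direction $(\sin\vartheta(m),0,\dots,0,-\cos\vartheta(m))$, and so exits after a distance $s(m)$, which is strictly decreasing in $m$. Let $\mu(s)=\abs{\{m:s(m)>s\}}$. We prescribe that the agents still inside have covered the distance $s$ at time
\[
H(s)=\int_0^s\frac{\mathrm d\sigma}{V(\mu(\sigma))}.
\]
Their common speed is then $V(\mu(s))$, which is exactly \eqref{eq:k}.

By Lemma \ref{le:basic}(c), optimal trajectories from these starting points exit through the flat part of $\partial\Omega$. There, the least cost of an exit reachable at time $H(s)$, $s\ge\varepsilon$, is $H(s)-a\sqrt{s^2-\varepsilon^2}$, up to a constant depending on the starting point. Its derivative is
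\[
\frac1{V(\mu(s))}-\frac{as}{\sqrt{s^2-\varepsilon^2}}.
\]
Since $\mu(s(m))=m$, this vanishes on $[s(1),s(0)]$. It is negative to the left of that interval and positive to the right, because $\mu$ is constant on each side and $s/\sqrt{s^2-\varepsilon^2}$ is decreasing. Every agent is thus optimal, and we have an equilibrium.

During the departures, $a^2k^2=1-\varepsilon^2/s^2$ and $\mathrm ds/\mathrm dt=k$. Hence
\[
a^2\partial_tk=\frac{\varepsilon^2}{s^3}=\frac{1-a^2k^2}s.
\]
This is \eqref{eq:oleinik} with equality and $C=0$. Letting $\varepsilon\to0$, we see that the leading term of \eqref{eq:oleinik} cannot be improved.

Finally, choose $b(m)=-\varepsilon\sin\vartheta(m)$. At time $t=H(\varepsilon)=\varepsilon/V(1)$, agent $m$ is at the point $(0,\dots,0,\varepsilon(1-\cos\vartheta(m)))\in\Oi$. The whole crowd then lies on a segment of length at most $\varepsilon a^2V(0)^2\le Ca^2t$. For every $r\le a^2t$, some ball of radius $r$ therefore has mass at least $cr/(a^2t)$. Thus \eqref{eq:frostman} with $\delta=0$ is attained up to a constant, uniformly in $a$, in small $t$, and in $r\le a^2t$.
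\end{example}

\begin{thebibliography}{99}

\bibitem{ACM} O.~Alvarez, P.~Cardaliaguet, and R.~Monneau. Existence and uniqueness for dislocation dynamics with nonnegative velocity. \emph{Interfaces Free Bound.}, 7:415--434, 2005.

\bibitem{CFi} L.~Campi and M.~Fischer. $N$-player games and mean-field games with absorption. \emph{Ann. Appl. Probab.}, 28:2188--2242, 2018.

\bibitem{CF} P.~Cannarsa and H.~Frankowska. Interior sphere property of attainable sets and time optimal control problems. \emph{ESAIM Control Optim. Calc. Var.}, 12:350--370, 2006.

\bibitem{CMP} P.~Cardaliaguet, S.~Munoz, and A.~Porretta. Transporting a Dirac mass in a mean field planning problem. arXiv:2506.16041.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, New York, 1983.

\bibitem{DM} S.~Dweik and G.~Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27, 2020. arXiv:1812.08714.

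\bibitem{Gli} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{GZ} P.~J. Graber and B.~Zimmerman. A model problem for first order mean field games with discrete initial data. arXiv:2405.01424.

\bibitem{GHS} P.~Graewe, U.~Horst, and R.~Sircar. A maximum principle approach to a deterministic mean field game of control with absorption. \emph{SIAM J. Control Optim.}, 60, 2022.

\bibitem{HWW} K.~Hendricks, A.~Weiss, and C.~Wilson. The war of attrition in continuous time with complete information. \emph{Internat. Econom. Rev.}, 29:663--680, 1988.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

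\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LS} H.~Lavenant and F.~Santambrogio. Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games. \emph{Comm. Partial Differential Equations}, 43:1761--1802, 2018.

\bibitem{Mather} J.~N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.}, 207:169--207, 1991.

\bibitem{Maz} G.~Mazanti. A note on existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games. arXiv:2410.06073.

\bibitem{MPS} G.~Mazanti, L.~Pfeiffer, and S.~Sadeghi Arjmand. A variational mean field game of controls with free final time and pairwise interactions. arXiv:2602.17447.

\bibitem{MS} G.~Mazanti and F.~Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29:1413--1464, 2019.

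\bibitem{Por} A.~Porretta. Regularizing effects of the entropy functional in optimal transport and planning problems. \emph{J. Funct. Anal.}, 284, 2023.

\bibitem{SM1} S.~Sadeghi Arjmand and G.~Mazanti. Multipopulation minimal-time mean field games. \emph{SIAM J. Control Optim.}, 60, 2022. arXiv:2103.12668.

\bibitem{SM2} S.~Sadeghi Arjmand and G.~Mazanti. Nonsmooth mean field games with state constraints. \emph{ESAIM Control Optim. Calc. Var.}, 28, 2022. arXiv:2110.15713.

\end{thebibliography}

\end{document}
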